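# Feasible Locality Constraints Are Generically One Hop from Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when locality and communication constraints on a closed-loop map leave the controllability of a linear system unchanged. Conger, Lin, Wierman and Mazumdar proved that nothing is lost if the constraints are feasible and a network-wide rank condition holds. We show that, generically, one extra hop makes the rank condition automatic. For every pair $(A,B)$, every horizon $T$, and all but at most $T$ real numbers $\sigma$, feasibility of radius $r$ for $(A+\sigma I,B)$ implies that radius $r+1$ admits every trajectory steering a state with no zero entries to the origin. Under a finite communication speed $v\ge1$, the same holds with one more time step. Under an actuation delay, it holds for all trajectories that respect the delay. Explicit examples show that the extra hop, the extra step, and the number of exceptions cannot be reduced in general. We also prove a converse: for invertible $A$ and injective $B$, the rank condition is necessary for preserving the controllability volume, except at finitely many scalings of $A$.

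## 1 Introduction

The designer of a large control network must decide how far information travels and how quickly devices react. In a power grid, for instance, a short communication range saves hardware and computation, but it may rule out useful maneuvers. System level synthesis (SLS) expresses these choices as support constraints on closed-loop maps [3, 4]. This gives two natural ranges: the smallest at which the constraints can be met at all, and the smallest at which they cost nothing. We ask how far apart the two can be.

Li and Amo Alonso [2] gave a rank test under which localized model predictive control performs as well as its global counterpart. Conger, Lin, Wierman and Mazumdar [1] defined a constrained controllability volume, which requires the state to reach zero at the end of the horizon. Their main theorem says that feasibility together with a rank condition preserves all trajectories for almost every initial state. In both papers the rank condition is a separate hypothesis, checked on a matrix that involves the whole network. Both also observe that it tends to hold whenever the constraints are feasible, and [2] lists this coincidence among its directions for future work.

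A different line of work fixes the controller in advance and obtains approximate optimality as the range grows [5, 6]. In particular, Zhou and Matias [6] repair truncated infinite-horizon responses with a local deadbeat controller. Our proof also cuts a response into pieces and repairs them. A deadbeat repair, however, needs time that is unavailable near a hard deadline. The difficulty is real: Example 4 has feasible radius two but needs a radius proportional to the size of the network to avoid loss.

**Contributions.** We remove the rank hypothesis from the main theorem of [1], at the price of one hop and at most $T$ exceptional diagonal shifts of $A$ (Theorem 4). A finite communication speed $v\ge1$ costs one further time step. The number of exceptions falls to one when the horizon is about twice as long as feasibility requires. For a given system, a purely local test certifies the conclusion (Algorithm 1). The theorem also covers actuation delays, showing that the other constraints add nothing to the loss caused by the delay.

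For invertible $A$ and injective $B$, we prove that the rank condition is necessary for preserving the volume, apart from at most $T-1$ scalings of $A$ (Theorem 5). Section 5 shows that the hop, the time step, and the count of exceptions in Theorem 4 are each optimal.

**Notation.** The state and input dimensions are $N_x$ and $N_u$. Square brackets select entries, and $e_i$ is a coordinate vector. We write $A^T$ for a power and $A^\top$ for a transpose. A vector is *dense* if it has no zero entry. The real polynomials of degree at most $k$ form the space $\mathbb R[z]_{\le k}$, which is $\{0\}$ when $k<0$.

## 2 Motivation & Background

We first recall the classical measure of controllability and the parameterization in which the constraints are written.

### 2.1 Classical Controllability and Observability

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,\tag{1}$$
where zero columns of $B$ have been discarded. Fix a horizon $T\ge1$. If the input vanishes before time $\tau$, we identify it with $u=(u(\tau),\dots,u(T-1))$. It steers $x_0$ to the origin exactly when $\Gamma u=-A^Tx_0$, where
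$$\Gamma=[A^{T-1-\tau}B\ \cdots\ B],\qquad W_\tau=\Gamma\Gamma^\top=\sum_{k=0}^{T-1-\tau}A^kBB^\top(A^\top)^k .$$
The classical controllability is $V_c=\det W_0$. All results below apply to observability with output matrix $C$ after replacing $(A,B)$ by $(A^\top,C^\top)$.

### 2.2 System Level Synthesis

A closed-loop map $\phi=(\phi_x,\phi_u)$ satisfies
$$\phi_x(0)=I,\qquad \phi_x(t+1)=A\phi_x(t)+B\phi_u(t),\qquad \phi_x(T)=0,\tag{2}$$
and produces the trajectory $\phi x_0$ [1, 3]. Its $i$th column $\phi_i$ is a trajectory from $e_i$ to the origin. Support constraints specify which states and actuators each column may use at each time.

## 3 Constrained Systems

The nodes of the network are the state coordinates. Assign each actuator $a$ a *host*, which is a node $j$ with $B[j,a]\ne0$. For $l\ne j$, draw an edge $j\to l$ if $A[l,j]\ne0$ or if an actuator hosted at $j$ acts on $l$. Distances agree with those of [1] whenever each actuator acts only on its host and the host's out-neighbors in $A$. Let $N(j)$ consist of $j$ and its out-neighbors.

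A *pattern* $(r,v,\tau)$ has integers $r,\tau\ge0$ and $v\in[1,\infty]$. It combines the three constraints of [1].

- **Locality.** Column $i$ may use state $k$ only if $\operatorname{dist}(i,k)\le r$.
- **Communication speed.** At time $t$ it also needs $\operatorname{dist}(i,k)\le vt$. The value $v=\infty$ imposes no restriction, even at $t=0$.
- **Actuation delay.** Column $i$ may use an actuator at time $t$ exactly when $t\ge\tau$ and the actuator acts on a state that the column may use at that time.

A map satisfying (2) and these constraints is *admissible*. The pattern is *feasible* if such a map exists. Following [1], define
$$h_c(x_0)=\min_{\phi\text{ admissible}}\|\phi_ux_0\|^2,\qquad Y_c=\operatorname{volume}\{A^Tx_0:h_c(x_0)\le1\}.$$
The unit ball has volume one, and $Y_c=0$ for infeasible patterns. Since $Y_c$ also vanishes when $A$ is singular, our volume statements assume that $A$ is invertible.

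Let $\mathcal S_\tau(x_0)$ be the set of trajectories from $x_0$ to the origin whose input vanishes before time $\tau$. Let $\mathcal T(x_0)=\{\phi x_0:\phi\text{ admissible}\}$.

**Definition.** A pattern is *lossless* if it is feasible and $\mathcal T(x_0)=\mathcal S_\tau(x_0)$ for every dense $x_0$.

Call a trajectory from the origin to the origin a *loop*. Put $K=\mathcal S_\tau(0)$, and let $K_i\subseteq K$ contain the loops that obey the constraints of column $i$. If $\phi^0$ is admissible, the admissible maps are those with $\phi_i\in\phi_i^0+K_i$ for all $i$. Hence
$$\mathcal T(x_0)=\phi^0x_0+\sum_{i:\,x_0[i]\ne0}K_i,\qquad \mathcal S_\tau(x_0)=\phi^0x_0+K .$$
A feasible pattern is therefore lossless exactly when
$$K=K_1+\dots+K_{N_x}.\tag{3}$$
For $\tau=0$, the two ranks compared in [1, Theorem 9] are the dimensions of the two sides of (3), by [1, Lemmas 7 and 8]. That theorem thus assumes (3). Our goal is to derive it.

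## 4 Results

Lemma 1 relates (3) to the volume. Proposition 3 shows that, outside a few shifts of $A$, feasibility implies a stronger local property. Theorem 4 deduces losslessness from that property, and Theorem 5 gives the converse for the volume.

### 4.1 Connection to the Classical Gramian

Let $\mathcal U\subseteq\mathbb R^{N_u(T-\tau)}$ be the span of the inputs of all columns of admissible maps, and let $\Pi$ be the orthogonal projector onto it. The volume formula below is a coordinate-free version of [1, Proposition 6].

**Lemma 1.** *Let $A$ be invertible and the pattern feasible. Then $Y_c^2=\det(\Gamma\Pi\Gamma^\top)>0$. The pattern is lossless exactly when $\Pi=I$, and in that case $Y_c^2=\det W_\tau$. For every nonzero $\gamma\perp\mathcal U$,*
$$\frac{Y_c^2}{\det W_\tau}\le1-\frac{(\Gamma\gamma)^\top W_\tau^{-1}\Gamma\gamma}{\|\gamma\|^2}.\tag{4}$$

*Proof.* Since $A$ is invertible, each input belongs to exactly one trajectory ending at the origin. These trajectories form the space $\operatorname{range}\phi^0\oplus K$, and $\mathcal U$ corresponds to $\operatorname{range}\phi^0\oplus\sum_iK_i$. So $\Pi=I$ is equivalent to (3).

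For dense $x_0$, the inputs occurring in $\mathcal T(x_0)$ are the $u\in\mathcal U$ with $\Gamma u=-A^Tx_0$. Up to a null set, the set defining $Y_c$ is therefore the image under $\Gamma$ of the unit ball of $\mathcal U$. Its squared volume is $\det(\Gamma\Pi\Gamma^\top)$, which is positive because $\Gamma\mathcal U=\mathbb R^{N_x}$. Finally, $\Pi\preceq I-\gamma\gamma^\top/\|\gamma\|^2$, and the matrix determinant lemma gives (4). ∎

### 4.2 Certifying Strong Feasibility

We use the standard polynomial description of a linear system [7]. Encode a signal on horizon $T$ as
$$s(z)=\sum_{t=0}^{T-1}\begin{bmatrix}x(t)\\u(t)\end{bmatrix}z^{T-1-t},\qquad\text{and put}\qquad Z(z)=[\,zI-A\ \ -B\,].$$
Comparing coefficients shows that the signal is a trajectory from $x_0$ to the origin exactly when
$$Z(z)s(z)=z^Tx_0.\tag{5}$$

Once a column may use a state or actuator $k$, it may do so at all later times. Let $d_i[k]\in\{0,1,\dots,\infty\}$ be the first such time for column $i$. The constraints on that column are then degree bounds, and they define the space
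$$\mathcal E_i(T)=\{s:\ s[k]\in\mathbb R[z]_{\le T-1-d_i[k]}\text{ for all }k\}.$$
In particular $K_i=\mathcal E_i(T)\cap\ker Z$. Define the linear space
$$P_i(T)=\{p\in\mathbb R[z]_{\le T}:\ Zs=p\,e_i\text{ for some }s\in\mathcal E_i(T)\}.$$
Feasibility says that $z^T\in P_i(T)$ for all $i$. We call the pattern *strongly feasible* at horizon $T$ if $P_i(T)=\mathbb R[z]_{\le T}$ for all $i$. This means that column $i$ can absorb an impulse at node $i$ at any time up to $T$, provided the impulse is announced at time zero.

**Algorithm 1 (Strong feasibility).**

1. For each node $i$, form the matrix of the map $s\mapsto Zs$ on $\mathcal E_i(T)$.
2. Test whether its range contains $e_i,ze_i,\dots,z^Te_i$.
3. Accept if every node passes.

This is the usual feasibility test with $T$ additional right-hand sides. The nodes work independently. With bounded degrees, boundedly many actuators per node, and fixed $r$ and $T$, the total cost is $O(N_x)$ arithmetic operations.

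**Lemma 2.** *Let $P_i$ be computed for $(A,B)$, and let $\sigma\in\mathbb R$.*

*(a) If $p\in P_i(T)$ and $g\in\mathbb R[z]_{\le k}$, then $gp\in P_i(T+k)$. Hence feasibility and strong feasibility both pass to longer horizons.*

*(b) The pattern is feasible for $(A+\sigma I,B)$ at horizon $T$ exactly when $(z+\sigma)^T\in P_i(T)$ for all $i$.*

*(c) Neither strong feasibility nor the identity (3) is affected by replacing $A$ with $A+\sigma I$.*

*Proof.* For (a), multiply $Zs=pe_i$ by $g$.

For (b) and (c), the shift leaves the graph unchanged and replaces $Z(z)$ by $Z(z-\sigma)$. The substitution $s(z)\mapsto s(z+\sigma)$ preserves every degree bound, and
$$Z(z-\sigma)s(z)=p(z)e_i\iff Z(z)s(z+\sigma)=p(z+\sigma)e_i .$$
Taking $p=z^T$ gives (b). Letting $p$ range over $\mathbb R[z]_{\le T}$ gives the first claim of (c). Taking $p=0$ identifies the spaces $K$ and $K_i$ of the two systems. ∎

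**Proposition 3.** *Let $1\le T_0\le T$. If a pattern is not strongly feasible at horizon $T$, then it is feasible for $(A+\sigma I,B)$ at horizon $T_0$ for at most $\lfloor T/(T-T_0+1)\rfloor$ values of $\sigma$.*

*Proof.* We use the classical apolarity correspondence between functionals and polynomials [8]. For some $i$, a nonzero linear functional $\ell$ on $\mathbb R[z]_{\le T}$ vanishes on $P_i(T)$. Then
$$q(\sigma)=\ell\big((z+\sigma)^T\big)=\sum_{k=0}^T\binom Tk\ell(z^k)\,\sigma^{T-k}$$
is a nonzero polynomial of degree at most $T$, with derivatives
$$q^{(j)}(\sigma)=\frac{T!}{(T-j)!}\,\ell\big((z+\sigma)^{T-j}\big).\tag{6}$$
Suppose the shift $\sigma$ is feasible at horizon $T_0$. By Lemma 2(a) and (b), $(z+\sigma)^k\in P_i(T)$ for $T_0\le k\le T$. By (6), $\sigma$ is a root of $q$ of multiplicity at least $T-T_0+1$. Counting roots proves the claim. ∎

Thus a pattern is strongly feasible exactly when it remains feasible under all sufficiently small shifts of $A$.

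### 4.3 Maintaining Performance Without a Rank Condition

**Theorem 4 (Optimality from Feasibility).** *Fix any $(A,B)$, a speed $v\in[1,\infty]$, a delay $\tau$, and horizons $1\le T_0\le T$. Put $T^+=T$ if $v=\infty$, and $T^+=T+1$ otherwise.*

*(a) If $(r,v,\tau)$ is strongly feasible at horizon $T$, then $(r+1,v,\tau)$ is lossless at every horizon $L\ge T^+$.*

*(b) There is a set $E\subset\mathbb R$ with*
$$|E|\le\left\lfloor\frac{T}{T-T_0+1}\right\rfloor$$
*such that the following holds for all $\sigma\notin E$ and all $r$. If $(r,v,\tau)$ is feasible for $(A+\sigma I,B)$ at horizon $T_0$, then $(r+1,v,\tau)$ is lossless for that system at every horizon $L\ge T^+$.*

*In particular, there are at most $T$ exceptions when $T=T_0$, and at most one when $T\ge2T_0-1$.*

*Proof.* (a) Superscripts will indicate the radius. Put $L_0=L$ if $v=\infty$, and $L_0=L-1$ otherwise. Since $L_0\ge T$, Lemma 2(a) shows that radius $r$ is strongly feasible at horizons $L_0$ and $L$. So radius $r+1$ is feasible at horizon $L$, and it remains to prove (3).

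We first claim that
$$\mathcal E_l^{r}(L_0)\subseteq\mathcal E_j^{r+1}(L)\qquad\text{for }l\in N(j).\tag{7}$$
For $v=\infty$ this is the triangle inequality. For finite $v\ge1$, suppose that column $l$ may use state $k$ at time $t$. Then
$$\operatorname{dist}(j,k)\le1+\min(r,vt)\le\min\big(r+1,\,v(t+1)\big).$$
Hence $d_j^{r+1}[k]\le d_l^r[k]+1$ for all states, and therefore for all actuators. This gives (7).

By strong feasibility, there are linear maps
$$\psi_l:\mathbb R[z]_{\le L_0}\to\mathcal E_l^r(L_0)\qquad\text{with}\qquad Z\psi_l(p)=p\,e_l .$$
Together they form a right inverse of $Z$. We apply the usual projection onto the kernel associated with a right inverse, one node at a time.

Let $w\in K$ be a loop on horizon $L$. Write $w=\sum_jw_j$, where $w_j$ keeps only state $j$ and the actuators hosted at $j$. Column $j$ may use state $j$ from time zero and those actuators from time $\tau$, so $w_j\in\mathcal E_j^{r+1}(L)$.

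Because $w$ starts at the origin, its state entries have degree at most $L-2$. By the definition of the graph,
$$Zw_j=\sum_{l\in N(j)}p_{lj}\,e_l,\qquad \deg p_{lj}\le L-1\le L_0 .$$
Set $p_{lj}=0$ for $l\notin N(j)$. Since $Zw=0$, we have $\sum_jp_{lj}=0$ for each $l$. Define
$$g_j=w_j-\sum_{l\in N(j)}\psi_l(p_{lj}).\tag{8}$$
Then $Zg_j=0$, and $g_j\in\mathcal E_j^{r+1}(L)$ by (7). Thus $g_j\in K_j^{r+1}$. By linearity,
$$\sum_jg_j=w-\sum_l\psi_l\Big(\sum_jp_{lj}\Big)=w,$$
which proves (3).

(b) Let $E_r$ be the set of shifts for which $(r,v,\tau)$ is feasible at horizon $T_0$. Let $E$ be the union of the $E_r$ over those radii that are not strongly feasible at horizon $T$. These sets increase with $r$, and each obeys the stated bound by Proposition 3. So $E$ obeys it too.

If $\sigma\in E_r\setminus E$, then radius $r$ is strongly feasible for $(A,B)$, and hence for $(A+\sigma I,B)$ by Lemma 2(c). Now apply (a). ∎

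For $\rho>0$, the rescaling
$$x(t)\mapsto\rho^tx(t),\qquad u(t)\mapsto\rho^{t+1}u(t)\tag{9}$$
takes trajectories of $(A,B)$ to trajectories of $(\rho A,B)$ and preserves supports. It therefore preserves feasibility and losslessness, as does rescaling $B$. Since $I+\Delta A=\Delta(A+\Delta^{-1}I)$, Theorem 4(b) also holds for the Euler discretizations $(I+\Delta A,\Delta B)$ of any continuous-time model, with the same bound on the number of exceptional step sizes $\Delta>0$.

Losslessness preserves every cost, whereas the volume measures only input energy. Nevertheless, the volume almost always detects a failure of (3).

**Theorem 5 (Necessity of the Rank Condition).** *Let $A$ be invertible, let $B$ have full column rank, and let the pattern be feasible at horizon $T$. For all but at most $T-1-\tau$ values of $\rho>0$, the system $(\rho A,B)$ satisfies $Y_c^2=\det W_\tau$ if and only if the pattern is lossless.*

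*Proof.* Sufficiency is part of Lemma 1. Suppose the pattern is not lossless, and choose a nonzero $\gamma\perp\mathcal U$ for $(A,B)$. By (9), the vector $\gamma_\rho(t)=\rho^{-t}\gamma(t)$ is orthogonal to the corresponding space for $(\rho A,B)$. With $\Gamma_\rho$ denoting the matrix $\Gamma$ of that system,
$$\Gamma_\rho\gamma_\rho=\rho^{1-T}\sum_{t=\tau}^{T-1}(\rho^2)^{T-1-t}A^{T-1-t}B\gamma(t).$$
The sum is a vector polynomial in $\rho^2$ of degree at most $T-1-\tau$. It is nonzero because each $A^kB$ is injective. It therefore vanishes for at most $T-1-\tau$ positive values of $\rho$. For all other values, (4) gives $Y_c^2<\det W_\tau$. ∎

**Corollary 6.** *Fix $B$ and the off-diagonal support of $A$, leave the diagonal of $A$ free, and take $v=\infty$. For almost every such $A$, the following holds for all $T$ and $\tau$ that admit a feasible radius. Let $r^\star$ be the smallest one.*

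1. *For $r>r^\star$ and dense $x_0$, every cost has the same infimum as under the delay alone. Moreover $Y_c^2=\det W_\tau$, which equals $V_c$ when $\tau=0$.*
2. *For $r=r^\star$, we have $0<Y_c^2\le\det W_\tau$. If $B$ has full column rank, equality holds exactly when (3) does.*

*Proof.* Fix $r,T,\tau$. The matrices for which the pattern is feasible but not strongly feasible form a semialgebraic set. By Proposition 3, this set meets each line $A+\mathbb RI$ in finitely many points, so it is null by Fubini's theorem.

When $B$ has full column rank, the invertible matrices for which a feasible pattern violates the equivalence in Theorem 5 form a semialgebraic set that meets each ray from the origin in finitely many points. This set is also null.

Discard these countably many sets and the singular matrices. Then apply Theorem 4(a) and Lemma 1. ∎

Corollary 6 explains the abrupt transition seen in [1, Section 5.1]. Generically, at most one radius has a volume strictly between zero and the full value, and this is the only radius at which a global rank test is needed.

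The formulation in [2] does not require the terminal state to be zero. With a free terminal state, a simpler argument applies and there are no exceptions.

**Proposition 7.** *Suppose each actuator acts on a single state. Drop the terminal condition throughout, and impose the support constraints on states up to time $T$. Then every feasible pattern is lossless, for every $A$.*

*Proof.* The criterion is still (3), with $K$ now consisting of all trajectories that start at the origin and respect the delay. Let $\phi^0$ be admissible, let actuator $a$ have host $j$, and let $\tau\le t<T$.

Starting from rest, apply $u(t)=e_a$, so that $x(t+1)=B[j,a]e_j$. Continue with $B[j,a]\phi_j^0$, delayed by $t+1$ steps and cut off at the horizon. This trajectory lies in $K_j$, because permissions persist in time. As $(t,a)$ varies, the inputs of these trajectories form a triangular matrix with unit diagonal. They therefore span $K$. ∎

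**Remark.** The proof of Theorem 4 is constructive. To realize $s\in\mathcal S_\tau(x_0)$, apply (8) to $w=s-\phi^0x_0$ and take $\phi_j=\phi_j^0+g_j/x_0[j]$. As in [1, 2], this map depends on $x_0$.

When $v=\infty$, zero entries of $x_0$ can also be handled. If every node can be reached in at most $\delta$ hops from the support of $x_0$, assign each $g_j$ to such a column of the support. Radius $r+1+\delta$ then gives $\mathcal T(x_0)=\mathcal S_\tau(x_0)$.

## 5 Examples

### 5.1 Linearized Swing Equations

The power grid model used in [1, 2] is
$$\theta_i^+=\theta_i+\Delta\,\omega_i,\qquad \omega_i^+=\Big(1-\frac{\Delta d_i}{m_i}\Big)\omega_i-\frac{\Delta}{m_i}\sum_{j\sim i}k_{ij}(\theta_i-\theta_j)+u_i .$$
Take positive parameters on any connected network with at least two buses, and let $v=\infty$.

After any shift of $A$, bus $i$ can steer its two states to zero in two steps while its neighbors cancel the coupling. This uses radius two in the state graph. With a delay, the state spreads at most $\tau$ hops before control begins, and we can then superpose these responses. Thus $(\tau+2,\infty,\tau)$ is feasible at horizon $\tau+2$ for every shift, and so it is strongly feasible.

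By Theorem 4(a) and Lemma 1, whenever $A$ is invertible,
$$Y_c^2=\det W_\tau\qquad\text{for all }r\ge\tau+3,\ T\ge\tau+2 .$$
This is an exact formula for the dependence on delay that [1] computes numerically.

### 5.2 Sharpness of Theorem 4

In these examples $\tau=0$, and $v=\infty$ except in Example 2.

**Example 1 (The extra hop).** Let $A$ be any $6\times6$ tridiagonal matrix with nonzero sub- and superdiagonal entries. Actuate nodes $1,3,5,6$, and let $T\ge2$. Then radius two is strongly feasible but not lossless.

For feasibility, confine the states of columns $1,\dots,6$ to the respective intervals
$$\{1,2\},\quad\{1,2\},\quad\{1,2,3,4\},\quad\{4,5,6\},\quad\{4,5,6\},\quad\{6\}.$$
Each interval is controllable in two steps from its own actuators. Its outside neighbor is actuated and lies within radius two, so it can be held at zero. This works for every shift, which gives strong feasibility.

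Now put $\lambda=A[4,4]$, and write $\xi_k(z)$ for the polynomial of state $k$ in an admissible column.

- Columns $1,2,3$ cannot use node 6 or its actuator. Row 6 of (5) gives $\xi_5=0$, and row 4 then gives $(z-\lambda)\xi_4=A[4,3]\xi_3$.
- Columns $4,5,6$ cannot use node 1 or its actuator. Rows 1 and 2 give $\xi_2=\xi_3=0$.

So every constrained trajectory has $\xi_3(\lambda)=0$.

Choose $y$ supported on $\{1,3,5\}$ with $y[3]=1$ and $(Ay)[2]=(Ay)[4]=0$. The actuators can create the state $y$ at time $T-1$ and remove it at time $T$. This loop has $\xi_3=1$, so (3) fails.

The loss of volume can be arbitrarily large. For invertible $A$, define $\gamma$ by $\gamma^\top u=\xi_3(\lambda)$ on trajectories ending at the origin. Then $\gamma\perp\mathcal U$. Let $A[4,5]\to0$, with the other entries fixed so that $\lambda\ne0$ and the limit matrix is invertible. In the limit, $\Gamma$ still has full row rank, and row 4 of (5) gives
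$$-A[4,3]\,\xi_3(\lambda)=\lambda^Tx_0[4],\qquad x_0=-(A^T)^{-1}\Gamma u .$$
The limit of $\gamma$ is thus a nonzero vector in the row space of $\Gamma$, so the right side of (4) tends to zero. For every $\varepsilon>0$, a nonempty open set of these systems has $0<Y_c^2<\varepsilon V_c$.

**Example 2 (The extra time step).** Let $A$ be any $4\times4$ tridiagonal matrix with nonzero sub- and superdiagonal entries. Actuate nodes 1 and 4, and take $v=2$, $r\ge3$, $T=3$.

The state constraints follow from the input constraints. The inputs available to column 1 affect $x(3)$ through $A^2e_1,Ae_1,e_1,e_4$. Those available to column 2 affect it through $Ae_1,e_1,Ae_4,e_4$. Both lists are bases, and columns 3 and 4 are symmetric to these.

Hence exactly one admissible map exists, for every shift. The pattern is strongly feasible, but $\mathcal T(x_0)$ is a point while $\mathcal S_0(x_0)$ has dimension two. No increase of the radius helps, so $T^+=T+1$ cannot be replaced by $T$.

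**Example 3 (The number of exceptions).** Let $1\le T_0\le T$, and prescribe any $\lfloor T/(T-T_0+1)\rfloor$ distinct real shifts. Appendix A constructs a system and a radius $r$ such that, at each prescribed shift, radius $r$ is feasible at horizon $T_0$ but radius $r+1$ is not lossless at horizon $T$. The bound in Theorem 4(b) is therefore attained for every pair of horizons.

**Example 4 (An unbounded gap at an exception).** Take states $p\in\mathbb R^{n+1}$ and $q\in\mathbb R^n$. Let $(Mp)[k]=p[k]-p[k+1]$, and set
$$A=\begin{bmatrix}2I&M^\top\\M&MM^\top\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix}.$$
The matrix $A$ is positive definite, and its graph has bounded degree. With $y=p+M^\top q$, we have $q(t+1)=My(t)$. Choosing the inputs so that $p(1)=-M^\top q(1)$ and $p(2)=0$ shows that radius two is feasible for all $T\ge2$.

In an admissible column $i$ of radius $r$, the vector $y(T-1)$ is supported within $r+1$ hops of $i$. It is also constant, since $My(T-1)=0$. The nodes $p[1]$ and $p[n+1]$ are $n+1$ hops apart, so $y(T-1)=0$ whenever $2r+2<n+1$.

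However, the loop whose only nonzero state is $p(T-1)=\mathbf 1$ has $y(T-1)=\mathbf 1$. No radius below $(n-1)/2$ is lossless at any horizon $T\ge2$.

## 6 Concluding Remarks

Outside a finite set of shifts, whose largest possible size we have determined, a feasible locality constraint becomes lossless after one more hop. A finite communication speed needs one more time step as well. The global rank test of [1] can therefore be replaced, generically, by a local test at every radius except the smallest feasible one.

Our results concern sets of trajectories and do not bound the size of the closed-loop maps. These can be large near an exceptional shift or when $x_0$ has small entries. It would be useful to learn how many further hops are needed when the gains must stay bounded.

## Appendix A: Construction for Example 3

Choose a monic polynomial $q$ of degree $T$ that vanishes to order at least $T-T_0+1$ at each prescribed shift. Define a functional $\ell$ on $\mathbb R[z]_{\le T}$ by requiring $\ell((z+\sigma)^T)=q(\sigma)$ for all $\sigma$. Then $\ell(1)=1$.

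**The core.** On nodes $0,\dots,T$, let
$$Fe_k=e_{k-1}\quad(k\ge1),\qquad Fe_0=f_0e_0+\dots+f_{T-1}e_{T-1}+e_T .$$
For $k<T$, the number $e_0^\top F^{k+1}e_0$ equals $f_k$ plus a polynomial in $f_0,\dots,f_{k-1}$. We may therefore choose the $f_k$ so that $e_0^\top p(F)e_0=\ell(p)$ on $\mathbb R[z]_{\le T}$.

For $1\le L\le T$ and $\deg p\le L$, we claim that
$$(zI-F)\xi-e_T\,\eta=p\,e_0\ \text{ has a solution of degree at most }L-1\iff\ell(z^jp)=0\ \ (0\le j\le T-L).\tag{10}$$
Indeed, division by $zI-F$ shows that a solution exists exactly when
$$p(F)e_0\in\operatorname{span}\{F^ke_T:0\le k<L\}=\operatorname{span}\{e_{T-L+1},\dots,e_T\}.$$
This span is the common kernel of the rows $e_0^\top F^j$ with $j\le T-L$, because $e_0^\top F^je_k$ equals $0$ for $j<k$ and $1$ for $j=k$. This proves (10).

**The network.** Add *relays* $b_1,\dots,b_{T+1}$ and *ports* $y_0,\dots,y_T,y_*$. The matrix $A$ consists of $F$ on the core and the following edges of weight one:
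$$k\to b_1\ \ (1\le k\le T),\qquad b_j\to b_{j+1}\ \ (1\le j\le T),\qquad b_T\to y_k\to k\ \ (0\le k\le T),\qquad y_*\to0 .$$
Node $T$, every relay, and every port has a private actuator of unit gain. Each port also hosts a *shared* actuator, which acts with unit gain on the port and on the core node it feeds. Take $r=T+1$.

**Radius $r$ is feasible at horizon $T_0$.** A column that may use a port can actuate the corresponding core node directly, by applying opposite inputs to the port's two actuators. Each core node $k\ge1$ reaches all of $y_0,\dots,y_T$ in $T+1$ hops. Hence every column other than column 0 can reach the origin in one step, for every shift.

Column 0 may use the whole core and $b_1$, and it can hold $b_1$ at zero. At a prescribed shift $\sigma$, equation (6) shows that $p=(z+\sigma)^{T_0}$ satisfies the right side of (10) with $L=T_0$. So $p\in P_0(T_0)$, and feasibility follows from Lemma 2(b).

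**Radius $r+1$ is not lossless at horizon $T$.** By Lemma 2(c), it suffices to show that (3) fails for $A$. For a loop $w$, let $p_w$ be the sum of the polynomials of state $y_*$ and of its shared actuator.

No edge enters $y_*$, so no other column may use this state or its private actuator. For a loop in such a column, row $y_*$ of $Zw=0$ forces the shared input to vanish too. Thus $p_w=0$.

Column $y_*$ cannot use $b_{T+1},y_0,\dots,y_T$ or their private actuators, since these nodes lie at distance $T+3$. Row $b_{T+1}$ forces state $b_T$ to vanish. Rows $y_0,\dots,y_T$ then force their shared inputs to vanish. The core rows reduce to the equation in (10) with $p=p_w$ and $L=T$, so $\ell(p_w)=0$.

Thus $\ell(p_w)=0$ on all of $\sum_iK_i$. Now, at time $T-1$, apply $+1$ and $-1$ to the shared and private actuators of $y_*$, and the opposite values to those of $y_0$. The four inputs cancel, so this is a loop. It has $p_w=1$ and $\ell(p_w)=1$, and (3) fails. ∎

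## References

[1] L. Conger, Y. Lin, A. Wierman, and E. Mazumdar, "Characterizing controllability and observability for systems with locality, communication, and actuation constraints," arXiv:2403.18956, 2024.

[2] J. S. Li and C. Amo Alonso, "Global performance guarantees for localized model predictive control," arXiv:2303.11264, 2023.

[3] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, vol. 47, 2019.

[4] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[5] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM Journal on Control and Optimization*, vol. 61, no. 3, 2023.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

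[7] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[8] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Mathematics 1721. Springer, 1999.
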